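\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
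\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ML}{\hat\eta^{\mathrm{ML}}_n}

\title{On Learning Exponential Family Distributions\\ under Singular Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning an exponential family distribution on $[0,1)^p$ when an unknown fraction of the samples, possibly close to one, comes from an unknown singular distribution. We show that the convex loss of Shah, Shah and Wornell, used with trigonometric statistics of growing degree, recovers the natural parameters of the absolutely continuous part $f$ for every singular part. The maximum likelihood estimator over the same family does not: an atom of mass $a$ at $y$ adds a \emph{negative} point mass $-pa/(2f(y))$ to the limit of its log-density. We then determine the statistical cost of contamination on an unknown set of box dimension $s<p$. A regularized version of the loss learns a polynomial exponential family at the parametric rate for every such $s$. When $\log f$ is only $\beta$-smooth, it attains the squared error
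\[
n^{-\frac{2\beta}{2\beta+p}}+n^{-\frac{2\beta+p}{2\beta+p^2/(p-s)}},
\]
and we prove that this is the minimax rate, up to logarithmic factors in the second term. Thus the contamination leaves the usual rate unchanged when $s<p(2\beta+p)/(4\beta+p)$, and slows it polynomially above this threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $x$ be a random vector with values in $\cX=[0,1)^p$. A truncated exponential family on $\cX$ consists of the densities proportional to $\exp\langle\Theta,\varPhi(x)\rangle$, where $\Theta\in\R^k$ is the natural parameter and $\varPhi:\cX\to\R^k$ is the natural statistic, centered so that $\int_\cX\varPhi=0$. To learn $\Theta$ without evaluating a partition function, \citet{SSW} proposed minimizing the convex loss
\begin{equation}
\cL_n(\Theta)=\frac1n\sum_{t=1}^n\exp\big(-\langle\Theta,\varPhi(x^{(t)})\rangle\big).
\label{eq:ssw}
\end{equation}
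They proved consistency, asymptotic normality and finite sample bounds when the samples come from the family, and presented the method as a tractable substitute for the maximum likelihood estimator (MLE).

Data collected on a bounded region often fail to have a density. A sensor may clip a reading to the boundary instead of discarding it, a missing value may be replaced by a default, and a location may be snapped to the nearest road. Each mechanism places positive probability on a set of volume zero. The set need not be known, and it may carry most of the data. Standard guarantees from robust statistics then leave an error that does not vanish with $n$.

The loss \eqref{eq:ssw} has a feature that is relevant here. For trigonometric statistics its population version is the functional in Szeg\H{o}'s minimum problem, whose infimum does not depend on the singular part of the measure. This leads us to the following question: \textit{What does this loss learn when the samples have a singular component, and how accurately can any method learn the rest of the distribution?}

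\subsection{Contributions}

Write the law of the samples as $f\,dx+\nu$, with $\nu$ singular. The dimension $p$ is fixed throughout. Our results fall into two groups.

\subsubsection{Arbitrary Singular Parts: Consistency, and the Bias of the MLE}

We use the $k$ trigonometric statistics of degree at most $l$, where $l\to\infty$ and $k\log k=o(n)$. The unconstrained minimizer of \eqref{eq:ssw} converges to the natural parameter of $f$ for every singular $\nu$ (Theorem~\ref{thm:consistency}). So it suffices to fit more statistics than the model requires. No sample has to be identified or removed. The same procedure fails for the MLE, and we compute its limit exactly when $\nu$ consists of finitely many atoms (Theorem~\ref{thm:mle}).

\subsubsection{Singular Parts of Given Dimension: Finite Sample Guarantees, Minimax Rate}

Suppose that $\nu$ lives on an unknown set of box dimension $s<p$. We add local polynomial statistics to the loss and penalize their coefficients. The resulting convex program learns a polynomial exponential family to accuracy $\alpha$ from $O(1/\alpha^2)$ samples (Theorem~\ref{thm:parametric}). For a $\beta$-smooth log-density it attains the rate displayed in the abstract (Theorem~\ref{thm:smooth}), and it can be tuned without knowing $s$. We prove a matching lower bound by hiding a smooth bump among random Cantor measures (Theorem~\ref{thm:lower}). Together these results locate the dimension at which singular contamination begins to affect the rate (Corollary~\ref{cor:main}).

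\subsection{Comparison with the traditional MLE}

Take $p=1$. Suppose that each sample is uniform with probability $1/2$ and equals $0$ otherwise. The natural parameter of the uniform part is zero, and the minimizer of \eqref{eq:ssw} converges to zero. Under maximum likelihood, the coefficient of $\cos(2\pi jx)$ converges to $-1$ for each fixed $j\ge1$. The sign is opposite to the one that the atom suggests.

The reason is that the likelihood rewards a higher peak at the atom without limit. A trigonometric polynomial can produce a very narrow peak only by having deep valleys next to it, and the valleys dominate the low frequencies. In \eqref{eq:ssw}, each sample contributes a nonnegative term, so little is gained by sharpening a peak that is already high. This gives a statistical reason to use \eqref{eq:ssw} even when the MLE can be computed.

\subsection{Related Works}

\noindent{\bf The loss function.}
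The loss \eqref{eq:ssw} extends interaction screening \citep{VMLC} and is an instance of the surrogate likelihood of \citet{JL}, whose non-parametric theory was developed further by \citet{GJL}. \citet{RSW} place it in a family of noise-contrastive estimators and extend the finite sample bounds to that family. For the MLE with a growing number of statistics, the classical analysis is due to \citet{BS}. All of these works assume that the samples have a density.

\medskip\noindent{\bf Szeg\H{o}'s theorem and maximum entropy.}
The identity $\inf\{\int e^{-\eta}d\mu:\int\eta=0\}=\exp\int\log f$, for $\mu=f\,dx+\nu$ and continuous $\eta$, is a classical form of the theorem of Szeg\H{o} and Verblunsky \citep[Chapter~2]{Simon}. See \citet{BKS} for quantitative work on singular measures. Theorem~\ref{thm:consistency} is a sample version of this identity, and we claim no novelty at the population level. The peaks of maximum entropy reconstructions are known to be narrow and nearly Gaussian \citep{NN}. We are not aware of an earlier formula for their effect on the natural parameters.

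\medskip\noindent{\bf Robust density estimation.}
Minimax rates under contamination of a given mass were obtained by \citet{LG}, \citet{USP} and \citet{LN}. For arbitrary contamination, these rates contain a term that depends on its mass and does not decrease with $n$. The closest work to ours is that of \citet{SR}, who obtain consistency when the contamination is discrete by separating out the atoms. A singular continuous distribution produces no repeated values, so it cannot be separated in this way. Mixtures of components of different dimensions also appear in manifold estimation with clutter \citep{GPVW} and in clustering \citep{Chen}, where the low-dimensional structure is the target. To our knowledge, the minimax rate for the absolutely continuous part under a dimension constraint has not been determined before.

\medskip\noindent{\bf Techniques.}
Giving each potential outlier its own penalized parameter is a known route to Huber-type estimators \citep{SO}. We apply it to cells instead of samples. Our lower bound uses moment matching \citep{LNS,WY}, which \citet{CDRV} applied to one-sided contamination of a Gaussian sequence. We combine it with a bound on the overlap of two random sets, in the spirit of \citet{Hawkes} and \citet{ACHZ}. The additional difficulty is that the contamination must be singular, so the moments have to match at all scales simultaneously.

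\subsection{Useful notations}

Integrals with no stated measure, and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, refer to Lebesgue measure. The empirical distribution of the samples is $P_n$. The letters $C,c$ denote positive constants that do not depend on $n$ and may change between lines.

Let $\cT_l$ be the space of real trigonometric polynomials with frequencies in $\{-l,\dots,l\}^p$. When using $\cT_l$ we regard $\cX$ as a torus. Let $\cD_m$ be the partition of $\cX$ into half-open cubes of side $2^{-m}$. For a cube $Q$ of volume $|Q|$, put $\|v\|_Q=(|Q|^{-1}\int_Qv^2)^{1/2}$. Given a degree $q$, let $\cW_m$ be the space of functions that are polynomials of degree at most $q$ on each cube of $\cD_m$. Let $\Pi_m$ be the orthogonal projection onto $\cW_m$, with $\Pi_{-1}=0$. By equivalence of norms and scaling, there is $C_0=C_0(p,q)\ge1$ such that
\begin{equation}
\sup_Q|v|\le C_0\|v\|_Q\qquad\text{for every cube $Q$ and polynomial $v$ of degree at most $2q$.}
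\label{eq:C0}
\end{equation}
For $\beta>0$ and $q=\lceil\beta\rceil-1$, the H\"older norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $q$ and the $(\beta-q)$-H\"older constants of those of order $q$.

\subsection{Outline}

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:loss} defines the estimators. Section~\ref{sec:main} states the results and proves consistency. Section~\ref{sec:conclusion} discusses what remains open. The other proofs are in the Appendix.

\section{Problem Formulation}
\label{sec:problem}

We observe i.i.d.\ samples $x^{(1)},\dots,x^{(n)}$ from a probability measure on $\cX$ with Lebesgue decomposition
\[
\mu=f\,dx+\nu .
\]
Fix a Lebesgue null set $S$ that carries $\nu$, and call a sample \emph{clean} if it lies outside $S$. The learner knows neither $S$ nor the mass of $\nu$. The target is $g^*=\log f$. If the clean samples come from an exponential family, then $g^*=\theta_0^*+\langle\Theta^*,\varPhi\rangle$ for a constant $\theta_0^*$, so an estimate of $g^*$ gives an estimate of $\Theta^*$. For orthonormal statistics, the Euclidean error in $\Theta^*$ is at most the $L^2$ error in $g^*$.

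\subsection{The absolutely continuous part}

\begin{assumption}[Positivity]\label{as:pos}
The function $f$ is bounded away from zero.
\end{assumption}

Since $f$ is integrable, this implies $g^*\in L^1$. For non-parametric rates we use a stronger condition, which allows $\nu$ to have any mass up to $1-e^{-L}$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|g^*\|_{C^\beta}\le L$ for known $\beta,L>0$.
\end{assumption}

\subsection{The singular part}

Consistency needs no assumption on $\nu$. For rates we restrict the size of its support, but not the way in which mass is distributed over the support.

\begin{assumption}[Box dimension]\label{as:dim}
There are $s\in[0,p)$ and $A\ge1$ such that, for every $m\ge0$, at most $A2^{sm}$ cubes $Q\in\cD_m$ have $\nu(Q)>0$.
\end{assumption}

We write $\kappa=p-s$ for the codimension. Let $\cP=\cP(\beta,L,s,A)$ be the class of laws that satisfy Assumptions~\ref{as:smooth} and~\ref{as:dim}. The minimax risk is
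\[
\mathfrak R_n=\inf_{\hat g}\sup_{\mu\in\cP}\E\|\hat g-g^*\|_2^2 .
\]

\subsection{Examples}

\begin{enumerate}
\item \textit{Default values.} Finitely many atoms satisfy Assumption~\ref{as:dim} with $s=0$.
\item \textit{Curves and surfaces.} Any measure on a finite union of Lipschitz images of $[0,1]^s$ satisfies it. Roads correspond to $s=1$ and clipping to $s=p-1$.
\item \textit{Fractals.} Any measure on the middle-thirds Cantor set satisfies it with $s=\log2/\log3$.
\end{enumerate}

\section{Loss function}
\label{sec:loss}

It is convenient to include an intercept and to write the loss in the form of \citet{JL}.

\begin{definition}[The loss function]
For a function $\eta:\cX\to\R$, let
\[
\cJ_n(\eta)=\int e^{-\eta}\,dP_n+\int\eta .
\]
\end{definition}

If $\eta=\theta_0+\langle\Theta,\varPhi\rangle$, then $\cJ_n(\eta)=e^{-\theta_0}\cL_n(\Theta)+\theta_0$. The minimum over $\theta_0$ is $1+\log\cL_n(\Theta)$. Hence the non-constant coefficients of
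\begin{equation}
\hat\eta_n\in\argmin_{\eta\in\cT_l}\cJ_n(\eta)
\label{eq:plain}
\end{equation}
form the estimator of \citet{SSW} for trigonometric statistics, with the norm constraint removed. In the same way, the log-density fitted by maximum likelihood is
\begin{equation}
\ML\in\argmax_{\eta\in\cT_l}\Big\{\int\eta\,dP_n-\int e^\eta\Big\}.
\label{eq:mle}
\end{equation}

To obtain optimal rates, we split $\eta$ into a part $g$ that models the clean samples and a part $u$ that absorbs the contamination.

\begin{definition}[The regularized estimator]
Given integers $0\le j\le m$, a compact convex set $\cG\subset\cW_j$ and $\lambda>0$, let
\begin{equation}
(\hat g,\hat u)\in\argmin_{g\in\cG,\ u\in\cW_m}\Big\{\cJ_n(g+u)+\lambda\sum_{Q\in\cD_m}|Q|\,\|u\|_Q\Big\}.
\label{eq:reg}
\end{equation}
The estimate is $\hat g$. We set $\hat g=0$ if there is no minimizer.
\end{definition}

The program \eqref{eq:reg} is convex. The only Lebesgue integrals in its objective are those of polynomials over cubes, so no partition function appears. With the choices below it has $O(n)$ variables.

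\section{Analysis and Main results}
\label{sec:main}

We first treat the estimators \eqref{eq:plain} and \eqref{eq:mle}. We then give finite sample guarantees for \eqref{eq:reg}, followed by the lower bound.

\subsection{Consistency}

\begin{theorem}\label{thm:consistency}
Let Assumption~\ref{as:pos} hold, and let $\nu$ be any singular measure. Suppose that $l=l_n\to\infty$ and $l^p\log l=o(n)$. Then $\hat\eta_n$ exists with probability tending to one, and $\|\hat\eta_n-g^*\|_1\to0$ in probability. In particular, the Fourier coefficients of $\hat\eta_n$ converge to those of $g^*$, uniformly over frequencies.
\end{theorem}

The proof uses the following sampling inequality of Marcinkiewicz--Zygmund type, which is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $l$ be as in Theorem~\ref{thm:consistency}. Let $\rho\ge0$ be a bounded function such that $\rho f$ is bounded above and away from zero, and put $\omega=\frac1n\sum_{t\ \mathrm{clean}}\rho(x^{(t)})\delta_{x^{(t)}}$. There is a sequence $\epsilon_n\to0$ such that, with probability tending to one,
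\[
\Big|\int\varphi(v)\,d\omega-\int\varphi(v)\rho f\Big|\le\epsilon_n\|v\|_1
\]
for all $v\in\cT_l$ and all $1$-Lipschitz $\varphi:\R\to\R$ with $\varphi(0)=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
First, we bound the minimum of $\cJ_n$ from above. Let $\eta$ equal $M$ on $S$ and $\min(g^*,M)$ elsewhere. This function is bounded, and
\[
\int e^{-\eta}d\mu+\int\eta\le1+e^{-M}+\int g^* .
\]
By the theorems of Lusin and Weierstrass, $\eta$ is a limit in $L^1(\mu+dx)$ of uniformly bounded trigonometric polynomials. Each of them belongs to $\cT_l$ for large $n$. Since $M$ is arbitrary, the law of large numbers gives
\begin{equation}
\inf_{\cT_l}\cJ_n\le1+\int g^*+o_P(1).
\label{eq:szego}
\end{equation}

Next, we bound $\cJ_n$ from below. The function $\Lambda(z)=z^2/(2+|z|)$ is even, convex and $1$-Lipschitz. It satisfies the elementary inequality $e^{-z}\ge1+\varphi(z)$, where $\varphi(z)=\Lambda(z)-z$, which was also used by \citet{VMLC}. Define $\omega$ with $\rho=1/f$, so that $\E\omega$ is Lebesgue measure. Choose deterministic $g_l\in\cT_l$ with $\|g_l-g^*\|_1\to0$. On the event of Lemma~\ref{lem:sampling}, every $\eta=g_l+v\in\cT_l$ satisfies
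\begin{align*}
\cJ_n(\eta)&\stackrel{(a)}{\ge}\int e^{g^*-\eta}\,d\omega+\int\eta
\stackrel{(b)}{\ge}\omega(\cX)+\int\varphi(v)\,d\omega-2\int|g_l-g^*|\,d\omega+\int\eta\\
&\stackrel{(c)}{\ge}1+\int g^*+\Lambda(\|v\|_1)-2\epsilon_n\|v\|_1-o_P(1),
\end{align*}
where the last term does not depend on $v$. Here $(a)$ drops the nonnegative terms of the samples in $S$, and $(b)$ uses that $\varphi$ is $2$-Lipschitz. Step $(c)$ uses Lemma~\ref{lem:sampling}, Jensen's inequality, $\omega(\cX)=1+o_P(1)$, and $\E\int|g_l-g^*|\,d\omega=\|g_l-g^*\|_1$.

This bound is coercive for large $n$, so a minimizer $g_l+\hat v$ exists. By \eqref{eq:szego}, it satisfies $\Lambda(\|\hat v\|_1)-2\epsilon_n\|\hat v\|_1\le o_P(1)$. As $\Lambda(z)/z$ is positive and increasing for $z>0$, we conclude that $\|\hat v\|_1\to0$ in probability.
\end{proof}

\subsection{The limit of the MLE}

\begin{theorem}\label{thm:mle}
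Let $f$ be continuous and positive on the torus, and let $\nu=\sum_{i=1}^Na_i\delta_{y_i}$, with distinct $y_i$ and $a_i>0$. Let $l$ be as in Theorem~\ref{thm:consistency}. Then $\ML$ exists with probability tending to one, and for every continuous $\varphi$ on the torus,
\[
\int\varphi\,\ML\ \longrightarrow\ \int\varphi\,g^*-\frac p2\sum_{i=1}^N\frac{a_i}{f(y_i)}\,\varphi(y_i)\qquad\text{in probability.}
\]
\end{theorem}

Taking $\varphi$ to be a sine or a cosine gives the asymptotic bias of each natural parameter. The proof is in Appendix~\ref{app:mle}. It rests on two facts: (a) after rescaling, each atom contributes an extremal problem for nonnegative band-limited functions, and (b) by homogeneity, the value of this problem depends on $f$ only through the term $-\frac p2a_i\log f(y_i)$. We therefore never have to solve the extremal problem.

\begin{remark}
The bias is not confined to atoms. The proof applies equally when $P_n$ is replaced by $\mu$ in \eqref{eq:mle}. Let $\mu$ be the product of a law as in Theorem~\ref{thm:mle} on $p-s$ coordinates and the uniform law on the other $s$. The population maximizer is unique, so by translation invariance it does not depend on the last $s$ coordinates. Its weak limit is therefore $g^*\,dx-\frac{p-s}{2}\,\nu/f$, where $\nu$ has no atoms if $s\ge1$.
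\end{remark}

\subsection{Finite Sample Guarantees}

We begin with polynomial statistics of a fixed degree.

\begin{theorem}\label{thm:parametric}
Let $g^*$ be a polynomial of degree at most $q$ with $\|g^*\|_\infty\le B$, and let Assumption~\ref{as:dim} hold. There are constants $m,C,C'$, depending only on $p,q,B,s,A$, with the following property. For $0<\alpha\le1/C'$, use \eqref{eq:reg} with $\cG=\{g\in\cW_0:\|g\|_2\le B\}$ and $\lambda=C'\alpha$. Then, for any $\delta\in(0,1)$, we have $\|\hat g-g^*\|_2\le\alpha$ with probability at least $1-\delta$ whenever
\[
n\ge\frac{C}{\alpha^2}\log\frac3\delta .
\]
\end{theorem}

A polynomial is determined by its values on the uncontaminated cells. A smooth function is not, and the dimension of the contamination can then affect the rate. Let $q=\lceil\beta\rceil-1$, and define
\[
\cR(g)=\sup_{i\ge0}\ 2^{i\beta}\max_{Q\in\cD_i}\|(\Pi_i-\Pi_{i-1})g\|_Q .
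\]
Taylor's theorem and \eqref{eq:C0} give $\|g-\Pi_ig\|_\infty\le C2^{-i\beta}\|g\|_{C^\beta}$. Hence $\cR(g)\le C_1\|g\|_{C^\beta}$ for some $C_1=C_1(p,\beta)$. For a target accuracy $\alpha$, we choose
\begin{equation}
\begin{gathered}
j=\Big\lfloor\frac{\log_2n}{2\beta+p}\Big\rfloor,\qquad
\cG=\{g\in\cW_j:\cR(g)\le C_1L\},\\
\lambda=K_1\alpha^{\frac{2\beta}{2\beta+p}},\qquad
m=\max\{i\in\mathbb Z:n2^{-ip}\lambda^2\ge K_2\log n\}.
\end{gathered}
\label{eq:tuning}
\end{equation}
Finally, define the exponent
\[
\gamma=\frac{2\beta+p}{2\beta+p^2/\kappa}.
\]

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:smooth} and~\ref{as:dim} hold. There are constants $K_1,K_2,\alpha_0>0$ depending only on $p,\beta,L$, and constants $C,n_0$ depending also on $s,A$, with the following property. Put
\[
\alpha_n^2=C\Big(n^{-\frac{2\beta}{2\beta+p}}+\Big(\frac{\log n}{n}\Big)^{\gamma}\Big).
\]
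For $n\ge n_0$ and $\alpha_n\le\alpha\le\alpha_0$, the estimator \eqref{eq:reg} with the choices \eqref{eq:tuning} satisfies $\|\hat g-g^*\|_2\le2\alpha$ with probability at least $1-n^{-2}$. Consequently, $\mathfrak R_n=O(\alpha_n^2)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. After $u$ is minimized out, the loss has two properties: (a) on an uncontaminated cell it is unchanged and strongly convex near $g^*$, and (b) on every cell it is Lipschitz with constant proportional to $\lambda$, however many samples the cell contains.

\begin{remark}[Unknown dimension]\label{rem:adapt}
The choices \eqref{eq:tuning} do not involve $s$ or $A$, so the method of \citet{Lepski} removes the need to know them. Compute $\hat g_\alpha$ for each power of two $\alpha\in[n^{-\beta/(2\beta+p)},\alpha_0]$. Select the smallest $\alpha$ such that $\|\hat g_\alpha-\hat g_{\alpha'}\|_2\le4\alpha'$ for all larger $\alpha'$ in this grid. Let $\alpha_*$ be the smallest grid point that is at least $\alpha_n$. With probability $1-O(n^{-2}\log n)$, Theorem~\ref{thm:smooth} applies to all grid points from $\alpha_*$ upward. Then $\alpha_*$ passes the test, and the selected estimate has error at most $4\alpha_*+2\alpha_*\le12\alpha_n$.
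\end{remark}

\subsection{Minimax Optimality}

\begin{theorem}\label{thm:lower}
For all $\beta,L>0$, $s\in[0,p)$ and $A\ge1$, there is $c>0$ such that, for all large $n$,
\[
\mathfrak R_n\ge c\Big(n^{-\frac{2\beta}{2\beta+p}}+(n\log^6n)^{-\gamma}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Informally, the exponent $\gamma$ arises as follows. A smooth bump of width $h$ has height $h^\beta$ and squared norm $h^{2\beta+p}$. A set of dimension $s$ can fill its support down to the scale $r$ at which $r^\kappa\asymp h^p$. A single cell of side $r$ cannot reveal the bump if $nr^ph^{2\beta}\lesssim1$. These relations give $h^{2\beta+p}\asymp n^{-\gamma}$. The work in the proof is to show that neither pooling the cells nor looking inside them reveals more.

Comparing the two exponents gives the phase transition.

\begin{corollary}\label{cor:main}
Let $s^*=p(2\beta+p)/(4\beta+p)$. If $s<s^*$, then $\mathfrak R_n\asymp n^{-2\beta/(2\beta+p)}$, which is the rate without contamination. If $s\ge s^*$, then $\mathfrak R_n$ equals $n^{-\gamma}$ up to logarithmic factors, and $\gamma<2\beta/(2\beta+p)$ when $s>s^*$.
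\end{corollary}

The threshold always exceeds $p/2$. For example, contamination on curves in the plane never changes the rate. In three dimensions, the class with $s=2$ has a smaller exponent exactly when $\beta>3/2$. At $\beta=2$, the exponent falls from $4/7$ to $7/13$.

\section{Conclusion and Remarks}
\label{sec:conclusion}

\noindent{\bf Conclusion.}
With enough statistics, the loss \eqref{eq:ssw} learns the absolutely continuous part of a distribution, while maximum likelihood over the same family retains an explicit bias. A regularized form of the loss attains the minimax exponent for every dimension of the singular part.

\medskip\noindent{\bf Scope.}
Our constants can grow exponentially in $p$, so the results do not give polynomial guarantees in high dimensions. The upper and lower bounds differ by a power of $\log n$ when $s\ge s^*$. The lower bound uses fractal supports, and a smaller class, such as smooth manifolds, may allow a faster rate. Theorem~\ref{thm:mle} concerns the ordinary MLE with trigonometric statistics. It does not rule out robust modifications of the likelihood.

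\medskip\noindent{\bf The MLE for general singular measures.}
We have found the limit of the MLE for atoms and, at the population level, for flat components. Its behavior for a general singular measure, such as the Cantor measure, remains open.

{\small
\begin{thebibliography}{99}
\bibitem[Arias-Castro et~al.(2008)]{ACHZ} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36, 2008.
\bibitem[Barron and Sheu(1991)]{BS} A.~R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Borichev et~al.(2019)]{BKS} A.~Borichev, A.~Kononova, and M.~Sodin. Notes on the Szeg\H{o} minimum problem. II. Singular measures. arXiv:1902.00872, 2019.
\bibitem[Bousquet(2002)]{Bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334, 2002.
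\bibitem[Carpentier et~al.(2021)]{CDRV} A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Chen(2019)]{Chen} Y.-C. Chen. Generalized cluster trees and singular measures. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Genovese et~al.(2012)]{GPVW} C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Gu et~al.(2013)]{GJL} C.~Gu, Y.~Jeon, and Y.~Lin. Nonparametric density estimation in high-dimensions. \emph{Statist. Sinica}, 23, 2013.
\bibitem[Hawkes(1981)]{Hawkes} J.~Hawkes. Trees generated by a simple branching process. \emph{J. London Math. Soc.}, 24, 1981.
\bibitem[Jeon and Lin(2006)]{JL} Y.~Jeon and Y.~Lin. An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. \emph{Statist. Sinica}, 16, 2006.
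\bibitem[Lepski(1991)]{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1991.
\bibitem[Lepski et~al.(1999)]{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Liu and Gao(2017)]{LG} H.~Liu and C.~Gao. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801, 2017.
\bibitem[Liu and Neykov(2025)]{LN} X.~Liu and M.~Neykov. Robust density estimation over star-shaped density classes. arXiv:2501.10025, 2025.
\bibitem[Nityananda and Narayan(1982)]{NN} R.~Nityananda and R.~Narayan. Maximum entropy image reconstruction: a practical non-information-theoretic approach. \emph{J. Astrophys. Astron.}, 3, 1982.
\bibitem[Ryu et~al.(2025)]{RSW} J.~J. Ryu, A.~Shah, and G.~W. Wornell. A unified view on learning unnormalized distributions via noise-contrastive estimation. In \emph{ICML}, 2025. arXiv:2409.18209.
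\bibitem[Saha and Ramdas(2025)]{SR} A.~Saha and A.~Ramdas. Density estimation with atoms, and functional estimation for mixed discrete-continuous data. arXiv:2508.01706, 2025.
\bibitem[Shah et~al.(2023)]{SSW} A.~Shah, D.~Shah, and G.~W. Wornell. On computationally efficient learning of exponential family distributions. arXiv:2309.06413, 2023.
\bibitem[She and Owen(2011)]{SO} Y.~She and A.~B. Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
\bibitem[Simon(2005)]{Simon} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society, 2005.
\bibitem[Tsybakov(2009)]{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Uppal et~al.(2020)]{USP} A.~Uppal, S.~Singh, and B.~P\'oczos. Robust density estimation under Besov IPM losses. arXiv:2004.08597, 2020.
\bibitem[Vuffray et~al.(2016)]{VMLC} M.~Vuffray, S.~Misra, A.~Lokhov, and M.~Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{NeurIPS}, 2016.
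\bibitem[Wu and Yang(2016)]{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem[Yang and Barron(1999)]{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\end{thebibliography}
}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:sampling}}
\label{app:sampling}

Choose integers $N=N_n$ with $N/l\to\infty$ and $N^p\log N=o(n)$, and partition $\cX$ into cubes of side $1/N$. By Bernstein's inequality and a union bound, there is $\epsilon_n'\to0$ such that, with probability tending to one, $|\omega(Q)-\int_Q\rho f|\le\epsilon_n'|Q|$ for all these cubes. On each $Q$, compare $\varphi(v)$ with its value at a point where $|v|$ is at most its average over $Q$. This gives
\[
\Big|\int\varphi(v)\,d\omega-\int\varphi(v)\rho f\Big|\le\epsilon_n'\|v\|_1+C\sum_Q|Q|\osc_Qv,
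\]
where $\osc_Qv=\sup_Qv-\inf_Qv$.

Let $K$ be a Schwartz function on $\R^p$ whose Fourier transform is one on $[-1,1]^p$. Viewing $v\in\cT_l$ as a periodic function, we have $v=v*l^pK(l\,\cdot)$. The function $\tilde K(w)=\sup_{|w'-w|\le\sqrt p}|\nabla K(w')|$ is integrable. For $N\ge l$ and every $x\in Q$,
\[
\osc_Qv\le\frac{\sqrt p}{N}\sup_Q|\nabla v|\le\frac{\sqrt p\,l}{N}\big(|v|*l^p\tilde K(l\,\cdot)\big)(x).
\]
Integrating over $x$ yields $\sum_Q|Q|\osc_Qv\le C(l/N)\|v\|_1$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:mle}}
\label{app:mle}

In this Appendix, we find the maximum in \eqref{eq:mle} up to $o(1)$ and then differentiate it with respect to $f$.

\subsection{The local problem}

Let $\cK$ be the cone of continuous integrable functions $G\ge0$ on $\R^p$ such that $G(0)=0$ and the Fourier transform of $G$ is supported in $[-1,1]^p$. Each derivative of such a function is bounded by a constant times $\int G$. Also, $\nabla G(0)=0$ and $\nabla^2G(0)\succeq0$. For $a,b>0$, define
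\begin{gather*}
I(G)=\int_{\R^p}\exp\big(-\tfrac12z^T\nabla^2G(0)z\big)\,dz\in(0,\infty],\\
\Gamma(a,b)=\sup_{\tau\in\R,\ G\in\cK}\Big\{a\tau-e^\tau I(G)-b\int G\Big\}.
\end{gather*}
Since $I(G)\ge c(\int G)^{-p/2}$, we have $\Gamma<\infty$. Fix a Schwartz function $B$ with $0\le B\le1=B(0)$ whose Fourier transform is supported in $[-1,1]^p$. One can take $B=|\hat\chi|^2$ for a smooth probability density $\chi$ supported in $[-\frac12,\frac12]^p$. The choice $G(w)=|w|^2B(w)$ shows that $\Gamma>-\infty$. The substitution $(\tau,G)\mapsto(\tau-\frac p2\log b,\,G/b)$ gives
\begin{equation}
\Gamma(a,b)=\Gamma(a,1)-\frac{pa}{2}\log b .
\label{eq:scaling}
\end{equation}

\subsection{The maximum of the likelihood}

The next statement is deterministic.

\begin{proposition}\label{prop:value}
Let $f$ and $y_i$ be as in Theorem~\ref{thm:mle}, with no restriction on $\int f$. Let $l=l_n\to\infty$ and $a_{i,n}\to a_i>0$. Let $\omega_n$ be linear functionals on $\cT_l$ with $|\omega_n(v)-\int vf|\le\epsilon_n\|v\|_1$, where $\epsilon_n\to0$. Put $b_l=\frac{p(p+2)}2\log l$ and
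\[
M_n(\eta)=\omega_n(\eta)+\sum_ia_{i,n}\big(\eta(y_i)-b_l\big)-\int e^\eta .
\]
Then $M_n$ attains its maximum on $\cT_l$ for large $n$, and
\[
\max_{\cT_l}M_n\ \longrightarrow\ V(f)\coloneqq\int(f\log f-f)+\sum_i\Gamma\big(a_i,f(y_i)\big).
\]
\end{proposition}

\begin{proof}
We divide the proof into three parts.

\medskip\noindent{\bf Lower bound.}
For $G\in\cK$ and $\epsilon\in(0,1)$, the function
\[
G_\epsilon(w)=G((1-\epsilon)w)B(\epsilon w)+\epsilon|w|^2B(w)
\]
is a Schwartz function in $\cK$. As $\epsilon\to0$, we have $I(G_\epsilon)\to I(G)$ and $\limsup\int G_\epsilon\le\int G$. So the supremum defining $\Gamma$ may be restricted to Schwartz functions that satisfy $G\ge\epsilon|w|^2B$ for some $\epsilon>0$.

Fix such functions $G_i$, real numbers $\tau_i$, and a trigonometric polynomial $g$. Put $c_i=b_l+\tau_i-g(y_i)$, which is positive for large $n$, and define
\[
\zeta_i=c_iB-l^pG_i,\qquad
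\eta(x)=g(x)+\sum_i\sum_{k\in\mathbb Z^p}\zeta_i\big(l(x-y_i+k)\big).
\]
By Poisson summation, $\eta\in\cT_l$ for large $n$. Since $c_i=O(\log l)$, a change of variables gives $\|\eta\|_1=O(1)$ and
\[
\omega_n(\eta)\to\int gf-\sum_if(y_i)\int G_i .
\]
The rapid decay of $B$ and $G_i$ gives $\eta(y_i)-b_l\to\tau_i$.

Next, $\zeta_i(w)\le B(w)(c_i-\epsilon l^p|w|^2)$. Thus $\zeta_i\le0$ outside a ball around the origin whose radius $\varrho_n$ tends to zero. Hence $\eta\le g$ outside the balls $|x-y_i|\le\varrho_n/l$. On the $i$th ball,
\[
\eta(x)\le b_l+\tau_i+o(1)-\tfrac12(1-o(1))\,l^{p+2}(x-y_i)^T\nabla^2G_i(0)(x-y_i).
\]
Because $e^{b_l}=l^{p(p+2)/2}$, it follows that $\int e^\eta\le\int e^g+\sum_ie^{\tau_i}I(G_i)+o(1)$. Therefore
\[
\liminf_n\ \sup_{\cT_l}M_n\ge\int(gf-e^g)+\sum_i\Big\{a_i\tau_i-e^{\tau_i}I(G_i)-f(y_i)\int G_i\Big\}.
\]
Letting $g\to\log f$ uniformly and optimizing over $\tau_i,G_i$ gives the lower bound $V(f)$.

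\medskip\noindent{\bf Compactness.}
For $\eta\in\cT_l$, put $X=1+\|\eta\|_1$ and $E=\int e^\eta$. Each Fourier coefficient of $\eta$ has modulus at most $X$, so
\begin{equation}
\|\nabla^d\eta\|_\infty\le C_d\,l^{p+d}X\qquad(d\ge0).
\label{eq:bern}
\end{equation}
For any $y$ and $w$, convexity of the exponential gives
\begin{equation}
\tfrac12\big(e^{\eta(y+w)}+e^{\eta(y-w)}\big)\ge\exp\big(\tfrac12\eta(y+w)+\tfrac12\eta(y-w)\big).
\label{eq:sym}
\end{equation}
By \eqref{eq:bern}, the right side is at least $ce^{\eta(y)}$ when $|w|\le(l^{p+2}X)^{-1/2}$. Integrating over these $w$ yields
\begin{equation}
\sup\eta\le b_l+\tfrac p2\log X+\log E+C.
\label{eq:sup}
\end{equation}
Since $f$ is bounded above and away from zero, for large $n$ we have the pointwise bound $\eta f+\epsilon_n|\eta|-\frac12e^\eta\le C-c|\eta|$. Hence
\[
M_n(\eta)\le C-cX+C\log X+\Big(\sum_ia_{i,n}\Big)\log E-\frac E2 .
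\]
So $M_n$ has a maximizer $\eta_n$. By the lower bound already proved, $X$ and $E$ stay bounded along $\eta_n$. Each $\eta_n(y_i)-b_l$ is then bounded above by \eqref{eq:sup}. It is also bounded below, because $M_n(\eta_n)$ is bounded below and all its other terms are bounded above.

\medskip\noindent{\bf Upper bound.}
Define $G_{n,i}(w)=-l^{-p}\eta_n(y_i+w/l)$. By \eqref{eq:bern}, its derivatives of each order are bounded uniformly in $n$ and $w$. Take a subsequence along which $M_n(\eta_n)$ tends to its upper limit, $\eta_n(y_i)-b_l\to\tau_i$, and $G_{n,i}\to G_i$ in $C^2$ on compact sets.

We check that $G_i\in\cK$. It is nonnegative by \eqref{eq:sup}, and it vanishes at the origin because $\eta_n(y_i)=O(\log l)$. It is integrable by Fatou's lemma, since the integral of $|G_{n,i}|$ over a period is $\|\eta_n\|_1$. The convergence also holds in the sense of tempered distributions, so the Fourier transform of $G_i$ is supported in $[-1,1]^p$.

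Fix $R>0$, and let $U_i$ be the ball of radius $R/l$ around $y_i$. Then
\[
\int_{U_i}\eta_nf\to-f(y_i)\int_{|w|\le R}G_i .
\]
For fixed $z$ and $w=l^{-(p+2)/2}z$, Taylor's theorem gives
\[
\tfrac12\eta_n(y_i+w)+\tfrac12\eta_n(y_i-w)-b_l\to\tau_i-\tfrac12z^T\nabla^2G_i(0)z .
\]
By \eqref{eq:sym} and Fatou's lemma, $\liminf\int_{U_i}e^{\eta_n}\ge e^{\tau_i}I(G_i)$. Outside the balls we use $\eta_nf-e^{\eta_n}\le f\log f-f$. Finally, $\omega_n(\eta_n)=\int\eta_nf+o(1)$. Altogether,
\[
\limsup_nM_n(\eta_n)\le\int(f\log f-f)+\sum_i\Big\{a_i\tau_i-e^{\tau_i}I(G_i)-f(y_i)\int_{|w|\le R}G_i\Big\}.
\]
Letting $R\to\infty$ bounds the right side by $V(f)$.
\end{proof}

\subsection{Completing the proof}

Write $P_n=\omega_n+\sum_ia_{i,n}\delta_{y_i}$, where $\omega_n$ comes from the clean samples. By Lemma~\ref{lem:sampling} with $\rho=1$ and the law of large numbers, the hypotheses of Proposition~\ref{prop:value} hold, with deterministic error bounds, on events whose probabilities tend to one. It suffices to prove convergence along any sequence of outcomes in these events. The maximizer of $M_n$ is $\ML$.

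For small $|t|$, the proposition also applies to the function $f+t\varphi$ and the functionals $v\mapsto\omega_n(v)+t\int\varphi v$. Therefore
\[
t\int\varphi\,\ML\le\max_{\eta\in\cT_l}\Big\{M_n(\eta)+t\int\varphi\eta\Big\}-\max_{\cT_l}M_n\ \longrightarrow\ V(f+t\varphi)-V(f).
\]
Divide by $t$, and let $t\to0$ from each side. This shows that $\int\varphi\,\ML$ converges to the derivative of $V(f+t\varphi)$ at $t=0$. By \eqref{eq:scaling}, that derivative is $\int\varphi\log f-\frac p2\sum_ia_i\varphi(y_i)/f(y_i)$. \qed

\section{Proofs of Theorems~\ref{thm:parametric} and~\ref{thm:smooth}}
\label{app:upper}

In this Appendix, we prove one bound for the estimator \eqref{eq:reg} and derive both theorems from it.

\begin{proposition}\label{prop:general}
Suppose that $\|g^*\|_\infty\le B$. There is $K=K(p,q,B)\ge1$ with the following property. Let $g_0\in\cG$, $\lambda\in(0,1]$, $\alpha>0$, $\delta\in(0,1)$ and $T=\log(3/\delta)$. Let $O$ be the union of the cubes $Q\in\cD_m$ with $\nu(Q)>0$. Assume that
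\begin{enumerate}
\item[(i)] $n2^{-mp}\lambda^2\ge K(m+T)$;
\item[(ii)] $\|g-g^*\|_\infty\le\lambda/K$ for every $g\in\cG$ with $\|g-g_0\|_2\le\alpha$;
\item[(iii)] $\alpha\ge K\big(\|g_0-g^*\|_\infty+\sqrt{(2^{jp}+T)/n}+\lambda\sqrt{|O|}\big)$.
\end{enumerate}
Then, with probability at least $1-\delta$, the program \eqref{eq:reg} has a minimizer, and every minimizer satisfies $\|\hat g-g_0\|_2\le\alpha$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:general}}

Put $a=1/(100C_0^2)$, and take $K\ge1/a$. Let $\omega=\frac1n\sum_{t\ \mathrm{clean}}e^{-g^*(x^{(t)})}\delta_{x^{(t)}}$, whose mean is Lebesgue measure.

\medskip\noindent{\bf Concentration.}
Fix $Q\in\cD_m$ and a polynomial $v$ of degree at most $2q$ with $\|v\|_Q=1$. Then $\int_Qv\,d\omega$ is an average of $n$ independent variables that are bounded by $C_0e^B$ and have variance at most $e^B|Q|$. Apply Bernstein's inequality to an orthonormal basis on each cube. Except with probability $C2^{mp}\exp(-cn2^{-mp}\lambda^2)$, we obtain
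\begin{equation}
\Big|\int_Qv\,d\omega-\int_Qv\Big|\le a\lambda|Q|\,\|v\|_Q\qquad\text{for all }Q\in\cD_m\text{ and }\deg v\le2q.
\label{eq:cells}
\end{equation}
By (i), the exceptional probability is at most $e^{-T}$ if $K$ is large.

Next, let
\[
Z=\sup_{v\in\cW_j,\ \|v\|_2\le1}\Big|\int_{O^c}v-\int_{O^c}ve^{-g_0}\,dP_n\Big|.
\]
The expression inside the absolute value has mean $\int_{O^c}v(1-e^{g^*-g_0})$, which is at most $2\|g_0-g^*\|_\infty$ in absolute value. Let $Z'$ be the supremum of the centered process. Expanding in an orthonormal basis of $\cW_j$ gives $\E Z'\le C\sqrt{2^{jp}/n}$.

We use Talagrand's inequality in the following form \citep{Bousquet}. For a separable class of functions bounded by $b$ and with variances at most $\sigma^2$, the supremum of the centered empirical process satisfies
\[
Z'\le2\E Z'+C\big(\sigma\sqrt{T/n}+bT/n\big)
\]
with probability at least $1-e^{-T}$. Here $\sigma\le C$ and $b\le C2^{jp/2}$, and (i) gives $2^{jp}T\le n$. Hence, with this probability,
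\begin{equation}
Z\le2\|g_0-g^*\|_\infty+C\sqrt{(2^{jp}+T)/n}.
\label{eq:Z}
\end{equation}
For the rest of the proof, assume \eqref{eq:cells} and \eqref{eq:Z}.

\medskip\noindent{\bf The loss on one cube.}
For polynomials $\eta$ of degree at most $q$, define
\[
J_Q(\eta)=\int_Qe^{-\eta}\,dP_n+\int_Q\eta,\qquad
J_Q^\circ(\eta)=\int_Qe^{g^*-\eta}\,d\omega+\int_Q\eta .
\]
Both functions are convex. We have $J_Q\ge J_Q^\circ$, with equality almost surely when $\nu(Q)=0$. From \eqref{eq:cells} and \eqref{eq:C0}, $\omega(Q)\le2|Q|$ and $\int_Qv^2d\omega\ge(1-aC_0)|Q|\|v\|_Q^2$ for $\deg v\le q$. So the derivatives in the direction $v$ satisfy
\begin{align}
|DJ_Q^\circ(\eta)[v]|&\le(a\lambda+4C_0a\lambda)|Q|\|v\|_Q\le\frac{\lambda|Q|\|v\|_Q}{20C_0}
&&\text{if }\sup_Q|\eta-g^*|\le a\lambda,\label{eq:first}\\
D^2J_Q^\circ(\eta)[v,v]&\ge e^{-1}\int_Qv^2\,d\omega\ge\tfrac14|Q|\|v\|_Q^2
&&\text{if }\sup_Q|\eta-g^*|\le1.\label{eq:second}
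\end{align}
If $\|v\|_Q=1$, the slope of $z\mapsto J_Q^\circ(g_0+zv)$ at $z=1/(2C_0)$ is therefore at least $|Q|(\frac1{8C_0}-\frac1{20C_0})>0$. Thus $J_Q^\circ$ is coercive, and so is $J_Q$, on every cube. Since $\cG$ is compact, \eqref{eq:reg} has a minimizer.

Define
\[
H_Q(g)=\min_{\deg u\le q}\big\{J_Q(g+u)+\lambda|Q|\|u\|_Q\big\}.
\]
This function is convex, and $\hat g$ minimizes $\sum_QH_Q$ over $\cG$. The triangle inequality gives
\begin{equation}
|H_Q(g)-H_Q(g')|\le\lambda|Q|\|g-g'\|_Q .
\label{eq:lip}
\end{equation}
If $\nu(Q)=0$ and $\sup_Q|g-g^*|\le a\lambda$, then \eqref{eq:first} and convexity show that $u=0$ is optimal. In that case $H_Q(g)=J_Q^\circ(g)$.

\medskip\noindent{\bf Localization.}
Suppose that $\|\hat g-g_0\|_2>\alpha$. Let $g_0+\Delta$ be the point of the segment from $g_0$ to $\hat g$ with $\|\Delta\|_2=\alpha$. By (ii), both $g_0$ and $g_0+\Delta$ are within $a\lambda$ of $g^*$ in sup norm. In particular, $\|\Delta\|_Q\le\lambda$ for all $Q$. Then
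\begin{align*}
0&\stackrel{(a)}{\ge}\sum_Q\big(H_Q(g_0+\Delta)-H_Q(g_0)\big)\\
&\stackrel{(b)}{\ge}-Z\alpha+\frac18\sum_{Q\not\subset O}|Q|\|\Delta\|_Q^2-\lambda\sum_{Q\subset O}|Q|\|\Delta\|_Q
\ \stackrel{(c)}{\ge}\ -Z\alpha+\frac{\alpha^2}8-2\lambda\sqrt{|O|}\,\alpha .
\end{align*}
Here $(a)$ follows from convexity and the optimality of $\hat g$. Step $(b)$ uses \eqref{eq:second} outside $O$ and \eqref{eq:lip} inside $O$. Step $(c)$ uses $\|\Delta\|_Q^2\le\lambda\|\Delta\|_Q$ and the Cauchy--Schwarz inequality. Thus $\alpha\le8Z+16\lambda\sqrt{|O|}$. For large $K$, this contradicts (iii) and \eqref{eq:Z}. \qed

\subsection{Proof of Theorem~\ref{thm:parametric}}

Take $j=0$, $g_0=g^*$ and $C'=KC_0$. Then (ii) follows from \eqref{eq:C0}. Assumption~\ref{as:dim} gives $|O|\le A2^{-m\kappa}$. Choose $m$ with $A2^{-m\kappa}\le(2KC')^{-2}$, so that $K\lambda\sqrt{|O|}\le\alpha/2$. Conditions (i) and (iii) now hold when $n\ge CT/\alpha^2$. \qed

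\subsection{Proof of Theorem~\ref{thm:smooth}}

Take $B=L$, $\delta=n^{-2}$ and $g_0=\Pi_jg^*$. Then $g_0\in\cG$ and $\|g_0-g^*\|_\infty\le Cn^{-\beta/(2\beta+p)}$. For $n^{-\beta/(2\beta+p)}\le\alpha\le1$, define $h$ by $\alpha^2=h^{2\beta+p}$. We check the three conditions of Proposition~\ref{prop:general}.

\emph{Condition (ii).} Let $g=g_0+\Delta\in\cG$ with $\|\Delta\|_2\le\alpha$. Since $\cR(\Delta)\le2C_1L$, \eqref{eq:C0} gives, for every $i\ge0$,
\[
\|\Delta\|_\infty\le\|\Pi_i\Delta\|_\infty+\sum_{i'>i}\|(\Pi_{i'}-\Pi_{i'-1})\Delta\|_\infty\le C_02^{ip/2}\alpha+C2^{-i\beta}.
\]
Choosing $2^{-i}\asymp h$ shows that $\|g-g^*\|_\infty\le C_2h^\beta$, where $C_2\ge1$ depends only on $p,\beta,L$. So (ii) holds with $K_1=KC_2$. We choose $\alpha_0\le1$ so that $\lambda\le1$.

\emph{Condition (i).} Take $K_2=5K$. Then $m\le\log_2n$, so $m+T\le5\log n$ for $n\ge3$, and (i) holds. We also need $m\ge j$. With $b=2\beta/(2\beta+p)<1$, we have $n2^{-jp}\lambda^2\ge n^{b-b^2}$, which exceeds $K_2\log n$ for large $n$.

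\emph{Condition (iii).} The first two terms are $O(n^{-\beta/(2\beta+p)})$. By the maximality of $m$, we have $2^{-mp}\le C\log n/(nh^{2\beta})$. Hence
\[
\frac{\lambda^2|O|}{\alpha^2}\le\frac{CA}{h^p}\Big(\frac{\log n}{nh^{2\beta}}\Big)^{\kappa/p}
=CA\Big(\frac{\log n}{n\,\alpha^{2/\gamma}}\Big)^{\kappa/p}.
\]
So (iii) holds for $\alpha\ge\alpha_n$ if the constant in $\alpha_n$ is large enough.

Proposition~\ref{prop:general} now gives $\|\hat g-g^*\|_2\le\alpha+\|g_0-g^*\|_2\le2\alpha$ with probability at least $1-n^{-2}$. The set $\cG$ is bounded in sup norm uniformly in $n$. Taking $\alpha=\alpha_n$ therefore gives the bound on $\mathfrak R_n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The first term is classical. For each small $c'>0$, the minimax squared $L^2$ risk over probability densities with $\|f-1\|_{C^\beta}\le c'$ is at least $cn^{-2\beta/(2\beta+p)}$ \citep{YB,Tsybakov}. These densities belong to $\cP$, with $\nu=0$. An estimate $\hat g$ may be clipped to $[-L,L]$ without increasing its error, and then $\|e^{\hat g}-f\|_2\le e^L\|\hat g-g^*\|_2$. So the same bound holds for $\mathfrak R_n$.

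If $\kappa\ge p/2$, then $\gamma>2\beta/(2\beta+p)$ and there is nothing more to prove. From now on, assume that $\kappa<p/2$. We construct a random singular measure, use it to define two priors, and show that the priors cannot be distinguished.

\subsection{A random Cantor measure}

Start with the box $\cX$. At step $i=1,2,\dots$, bisect each surviving box, cycling through the $p$ coordinates. Put $t_i=\lfloor i\kappa/p\rfloor$. If $t_i=t_{i-1}$, keep both halves. Otherwise, keep one half of each box, chosen uniformly and independently. After step $i$ there are $2^{i-t_i}$ boxes, each of volume $2^{-i}$. Let $\xi_i$ be the uniform probability density on their union.

Later steps do not change the mass of a box, so $\xi_i\,dx$ converges weakly to a random probability measure $\xi$. Since $\E\xi_i(x)=1$, the mean of $\xi$ is Lebesgue measure. In particular, $\xi$ almost surely gives no mass to the boundaries of dyadic cubes. It follows that
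\begin{equation}
\#\{Q\in\cD_m:\xi(Q)>0\}=2^{mp-\lfloor m\kappa\rfloor}\le2\cdot2^{sm}\qquad(m\ge0).
\label{eq:count}
\end{equation}
Thus $\xi$ is singular. Nevertheless, two independent copies have a well-behaved overlap.

\begin{lemma}\label{lem:overlap}
Let $\xi_i'$ be an independent copy of $\xi_i$, and let $W_i=\int\xi_i\xi_i'$. There is $\tau=\tau(p,s)>0$ such that $\E e^{\tau W_i}\le e$ for all $i$. Hence $\E W_i^d\le e\,d!\,\tau^{-d}$ for every integer $d\ge0$.
\end{lemma}

\begin{proof}
Let $Z_i$ be the number of boxes that survive step $i$ in both copies. Then $W_i=w_iZ_i$, where $w_i=2^{2t_i-i}$. Since $\kappa<p/2$, we have $\sum_iw_i<\infty$. Put $\tau_i=(1+\frac14\sum_{1\le i'\le i}w_{i'})^{-1}$ and $\tau=\lim_i\tau_i>0$.

At a step that keeps both halves, $W_i=W_{i-1}$. At any other step, $w_i=2w_{i-1}$, and $Z_i$ is conditionally binomial with parameters $Z_{i-1}$ and $1/2$. Hoeffding's lemma then gives
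\[
\E\big[e^{\tau_iW_i}\mid\text{steps }1,\dots,i-1\big]\le\exp\big(\tau_i(1+\tau_iw_i/4)W_{i-1}\big)\le e^{\tau_{i-1}W_{i-1}},
\]
because $\tau_{i-1}=\tau_i/(1-\tau_iw_i/4)$. So $e^{\tau_iW_i}$ is a supermartingale with initial value $e$.
\end{proof}

\subsection{The two priors}

Let $J=\lceil\log n\rceil$ and $R=2J^2$. Markov's polynomial inequality states that $|P'(0)|\le(2J^2/R)\sup_{[0,R]}|P|$ when $\deg P\le J$. By the Hahn--Banach and Riesz theorems, $P\mapsto P'(0)$ is represented on these polynomials by a signed measure on $[0,R]$ of total variation at most one. Its positive and negative parts $\pi_0,\pi_1$ have mass at most one and satisfy
\begin{equation}
\int a\,d\pi_0=1+\int a\,d\pi_1,\qquad\int a^d\,d\pi_0=\int a^d\,d\pi_1\quad(2\le d\le J).
\label{eq:match}
\end{equation}

Let $c_0,c_1\in(0,1]$ be small constants. Let $h$ be the largest integer power of two, and $r$ the smallest, such that
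\[
h^{2\beta+p^2/\kappa}\le\frac{c_1}{nJ^6},\qquad r^\kappa\ge40h^p .
\]
Then $r\asymp h^{p/\kappa}$. For large $n$ we have $r\le h$ and $r^{-p}\le n$. Moreover,
\begin{equation}
nh^{2\beta}r^pJ^6\le Cc_1,
\label{eq:small}
\end{equation}
where $C$ does not depend on $c_1$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^p$. Put $\phi(x)=c_0h^\beta\psi(x/h)$. Divide $[0,h)^p$ into dyadic cubes of side $r$, which we call cells.

Prior $z\in\{0,1\}$ is defined as follows. Independently in each cell $Q$, draw weights $a_1,\dots,a_N$ from a Poisson process with intensity $\pi_z$. Draw independent copies $\xi^{(1)},\dots,\xi^{(N)}$ of $\xi$, each rescaled to $Q$ so that its mean is Lebesgue measure on $Q$. Let $\zeta$ equal $\sum_ba_b\xi^{(b)}$ on $Q$, and set
\[
\tilde\mu=(1+z\phi)\,dx+\phi\,\zeta,\qquad M=\tilde\mu(\cX)\ge1,\qquad\mu=\tilde\mu/M .
\]
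The target is then $g^*=\log(1+z\phi)-\log M$.

\medskip\noindent{\bf Membership in $\cP$.}
With probability at least $0.95$, the total number of copies of $\xi$ is at most $20(h/r)^p$. On this event, $M\le1+(1+20R)h^{\beta+p}=1+o(1)$. So $\|g^*\|_{C^\beta}\le L$ for small $c_0$ and large $n$. If $2^{-m}\le r$, then by \eqref{eq:count} the singular part charges at most
\[
40(h/r)^p(2^mr)^s=40h^pr^{-\kappa}2^{sm}\le2^{sm}
\]
cubes of $\cD_m$. If $2^{-m}>r$, it charges at most $\max\{1,(2^mh)^p\}$ cubes, and $(2^mh)^p\le h^pr^{-\kappa}2^{sm}\le2^{sm}$. Hence $\mu\in\cP$ with probability at least $0.95$ under each prior.

\medskip\noindent{\bf Separation.}
Since $\phi$ is supported on a set of volume at most $h^p$,
\begin{equation}
\inf_{t\in\R}\|\log(1+\phi)-t\|_2^2\ge(1-h^p)\|\log(1+\phi)\|_2^2\ge ch^{2\beta+p}\eqqcolon4D^2 .
\label{eq:sep}
\end{equation}

\subsection{Indistinguishability}

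\begin{lemma}\label{lem:tv}
Let $\mathbb Q_z$ be the law of a Poisson process with intensity $2n\tilde\mu$, where $\tilde\mu$ is drawn from prior $z$. If $c_1$ is small enough, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is $O(1/n)$.
\end{lemma}

\begin{proof}
Replace each copy of $\xi$ by the corresponding density $\xi_i$. As $i\to\infty$, the resulting point processes converge in law to the original ones. Total variation is lower semicontinuous under this convergence, so it suffices to prove a bound that is uniform in $i$. The restrictions to different cells are independent, there are at most $n$ cells, and the two laws agree outside the cells. It therefore suffices to prove a bound of $O(n^{-2})$ on one cell $Q$.

On $Q$, the intensity is $2n(1+v)$, where $v=\phi\,(z+\zeta)$ is now a bounded function. Take the Poisson process of constant intensity $2n$ as the reference law. The likelihood ratio of a configuration $Y$ is
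\[
\cE(v)=e^{-2n\int_Qv}\prod_{x\in Y}(1+v(x)).
\]
Expand $\cE(tv)=\sum_{d\ge0}t^d\cE_d(v)$. Each $\cE_d(v)$ is a linear function of $v^{\otimes d}$. Under the reference law, $\E[\cE(tv)\cE(t'v')]=\exp(2ntt'\int_Qvv')$. Comparing coefficients gives
\begin{equation}
\E[\cE_d(v)\cE_d(v')]=\frac1{d!}\Big(2n\int_Qvv'\Big)^d .
\label{eq:chaos}
\end{equation}

\emph{Terms of degree at most $J$.} The field $\zeta$ is a compound Poisson sum. So the joint cumulant of $z+\zeta$ at points $x_1,\dots,x_d\in Q$ is
\[
z\,\mathbf 1\{d=1\}+\Big(\int a^d\,d\pi_z\Big)\,\E\prod_{b=1}^d\xi_i(x_b),
\]
where $\xi_i$ is rescaled to $Q$. By \eqref{eq:match}, this does not depend on $z$ for $d\le J$. Neither does $\E v^{\otimes d}$. Thus the prior mean of $\cE_d(v)$ is the same under both priors for $d\le J$.

\emph{The remainder.} Condition on the weights $a_1,\dots,a_N$. Let $\bar\cE$ and $\bar\cE_d$ be the averages of $\cE(v)$ and $\cE_d(v)$ over the copies of $\xi_i$. If $v'$ is a conditionally independent copy of $v$, then
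\[
0\le\int_Qvv'\le h^{2\beta}r^p\Big(z^2+2z\sum_ba_b+\sum_{b,b'}a_ba_{b'}W^{(b,b')}\Big),
\]
where each $W^{(b,b')}$ is distributed as $W_i$. Since $\E W_i=1$, Minkowski's inequality bounds the $L^d$ norm of the right side by $h^{2\beta}r^p(1+NR)^2(\E W_i^d)^{1/d}$. By \eqref{eq:chaos} and Lemma~\ref{lem:overlap}, with norms taken under the reference law,
\[
\|\bar\cE_d\|_{L^1}\le\|\bar\cE_d\|_{L^2}\le2y^d,\qquad y=\big(2nh^{2\beta}r^p/\tau\big)^{1/2}(1+NR).
\]
Let $F=\bar\cE-\sum_{d\le J}\bar\cE_d$. If $y\le1/2$, summing over $d>J$ gives $\|F\|_{L^1}\le4y^{J+1}$. If $y>1/2$, then $\|\bar\cE\|_{L^1}=1$ gives $\|F\|_{L^1}\le1+2\sum_{d\le J}y^d$. In both cases,
\[
\|F\|_{L^1}\le5(2y)^{J+1}.
\]
The variable $N$ is Poisson with mean at most one, so
\[
\E(1+NR)^{J+1}\le R^{J+1}(J+1)!\,\E e^{1+N}\le e^e(4J^3)^{J+1}.
\]
Average over the weights, and recall that the terms of degree at most $J$ cancel. The $L^1$ distance between the two mixture likelihood ratios on $Q$ is at most
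\[
C\Big(C'J^3\sqrt{nh^{2\beta}r^p}\Big)^{J+1}.
\]
By \eqref{eq:small}, the quantity in parentheses is at most $e^{-2}$ when $c_1$ is small. The distance is then $O(n^{-2})$.
\end{proof}

\subsection{Completing the proof}

Let $\hat g$ be any estimator based on $n$ samples. We use it to test $z$ from the Poisson process of Lemma~\ref{lem:tv}. Since $M\ge1$, the process has at least $n$ points with probability $1-o(1)$. Given this event and $\tilde\mu$, a uniformly chosen ordered set of $n$ of its points is an i.i.d.\ sample from $\mu$. Compute $\hat g$ from these points. Output the value of $z$ for which the set $\{\log(1+z\phi)+t:t\in\R\}$ is closer to $\hat g$ in $L^2$.

By \eqref{eq:sep}, the test is correct whenever $\|\hat g-g^*\|_2<D$. So under each prior its error probability is at most
\[
0.05+o(1)+\sup_{\mu\in\cP}\Prob\big(\|\hat g-g^*\|_2\ge D\big).
\]
By Lemma~\ref{lem:tv}, the two error probabilities sum to at least $1-o(1)$. The supremum is therefore at least $0.4$ for large $n$, and
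\[
\mathfrak R_n\ge0.4\,D^2\ge ch^{2\beta+p}\ge c'(n\log^6n)^{-\gamma}.
\]
This proves the theorem. \qed

\end{document}
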